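# Max-Affine Regression: Alternating Minimization Has No Fixed Point Once the Noise Is Well Above $1/d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In max-affine regression with Gaussian covariates, alternating minimization (AM) is known to move quickly into a small ball around the true parameters. We ask whether it ever stops. For a fixed number of affine pieces, dimension $d$ and Gaussian noise level $\sigma$, the answer is governed by $\sigma d$ and does not improve with the sample size $n$. Once $n$ is nearly linear in $d$, the probability that the AM update has even one fixed point near the truth is at most $Ce^{-cd\min\{\sigma,1\}}+Cn^{-7}$. At a constant noise level, AM goes on relabeling at least order $d/\log n$ samples in every iteration. When $\sigma d$ tends to a constant, we determine the long-run dynamics completely: AM converges with limiting probability $e^{-\lambda}$ for an explicit $\lambda$, and otherwise enters a cycle of length two. As a by-product, when $\sigma d$ is large, the global least squares estimator typically places a sample exactly on the boundary between two of its pieces and is not a fixed point of AM.

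## 1 Introduction

In max-affine regression one observes independent samples
$$
y_i=\max_{1\le j\le k}\langle \xi_i,\beta_j^*\rangle+\epsilon_i,\qquad \xi_i=(x_i,1)\in\mathbb R^{d+1},\qquad i=1,\dots,n, \tag{1}
$$
and estimates $\beta^*=(\beta_1^*,\dots,\beta_k^*)$. The AM algorithm of Magnani and Boyd [MB09] labels each sample by the currently largest piece, refits each piece by least squares on its samples, and repeats. Its natural stopping rule is that no label changes.

Ghosh, Pananjady, Guntuboyina and Ramchandran [GPGR19] proved that, after a suitable initialization, the iterates approach a ball around $\beta^*$ of nearly minimax radius. Related local guarantees hold for gradient methods [KL23, KL26], and estimation is now possible in time polynomial in $k$ under a separation condition [Zho26]. The guarantee for AM does not describe the motion inside the ball. The evidence offered in [GPGR19, Appendix F] is a lemma: the global least squares estimator is a fixed point of AM, provided its pieces are not tied at any sample. That proviso is described there as mild. This suggests a question:

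> *Under the model (1), does AM have a fixed point at all?*

Despite its name, AM is not a descent method. Magnani and Boyd gave a small artificial dataset on which it cycles, and Pucar and Sjöberg [PS98] studied convergence failures of Breiman's closely related hinge-finding algorithm. One might expect such failures to disappear when the model is correct, the noise is small and data are plentiful. We are not aware of earlier work that determines their probability.

**Contributions.** We show that failure is the typical outcome. Theorem 1 proves that, at every noise level and every sufficiently large sample size, a fixed point near $\beta^*$ exists with probability at most $Ce^{-cd\min\{\sigma,1\}}+Cn^{-7}$. It also bounds from below the number of labels that change in each iteration. Corollary 1 shows that both the hypothesis and the conclusion of the lemma above fail with high probability when $\sigma d$ is large. Theorem 2 describes the transition. Under the dimension conditions of the two theorems, if $\sigma d\to s\in[0,\infty]$, then
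$$
\Pr\{\text{AM converges}\}\;\longrightarrow\;\exp\Big(-\frac{s}{\sqrt{2\pi}}\sum_{j=1}^k\frac{\partial\log\pi_j}{\partial b_j}\Big), \tag{2}
$$
where $\pi_j$ is the probability that piece $j$ is largest and $b_j$ is its intercept. The sample size does not appear in (2).

**Organization.** Section 2 fixes the setting. Section 3 states the results and outlines the proofs, and Section 4 discusses related models. Full proofs are in the appendix.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $p=k(d+1)$, and $\mathcal B(s)$ for the closed ball of radius $s$ around $\beta^*$ in $\mathbb R^p$. Positive constants $c,C$ may change between lines and depend only on the shape defined next.

## 2 Background and problem formulation

### 2.1 Model and geometric parameters

Throughout, $x_i\sim\mathcal N(0,I_d)$ and $\epsilon_i\sim\mathcal N(0,\sigma^2)$ are independent, $\sigma>0$, and $2\le k\le d$. By rotation invariance we may write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{d-k}$ and assume that $\langle\xi,\beta_j^*\rangle=\ell_j(x')$ for affine functions $\ell_j$ on $\mathbb R^k$. We call $(\ell_1,\dots,\ell_k)$ the *shape* and hold it fixed as $(n,d,\sigma)$ varies.

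Our only assumption on the shape is that each $\ell_j$ is the unique maximum somewhere. The slopes are then distinct and each $\pi_j$ is positive. Moreover, no three pieces agree on a hyperplane, since one would be a convex combination of the other two.

Let $F_{jj'}\subset\mathbb R^k$ be the set where both $\ell_j$ and $\ell_{j'}$ attain the maximum, and let $\phi_k$ be the standard Gaussian density. Integrating against surface measure, define
$$
\omega_{jj'}=\frac{1}{\|\nabla\ell_j-\nabla\ell_{j'}\|}\int_{F_{jj'}}\phi_k,\qquad
\Gamma=\sum_{j<j'}\omega_{jj'}\Big(\frac1{\pi_j}+\frac1{\pi_{j'}}\Big)=\sum_{j}\frac{\partial\log\pi_j}{\partial b_j}.
$$
The ratios $\omega_{jj'}/\pi_j$ are the boundary densities used for the spectral initialization in [GPGR19, Appendix D]. For orthonormal slopes and zero intercepts, $\Gamma=k\,\mathbb E\max_{j\le k}Z_j$ with independent standard Gaussian $Z_j$.

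### 2.2 Methodology

For $\beta\in\mathbb R^p$, let $f_\beta(x)=\max_j\langle\xi,\beta_j\rangle$, let $j_\beta(x)$ be the smallest maximizing index, and write $f^*=f_{\beta^*}$. Let $a_i(\beta)\in\mathbb R^p$ equal $\xi_i$ in block $j_\beta(x_i)$ and zero elsewhere. AM iterates $\beta^{(t+1)}=\mathsf A(\beta^{(t)})$, where
$$
\mathsf A(\beta)=G_\beta^{\dagger}\sum_{i}y_i\,a_i(\beta),\qquad G_\beta=\sum_i a_i(\beta)a_i(\beta)^\top .
$$
The map $\mathsf A$ takes finitely many values, so a trajectory converges only if it reaches a fixed point. Set
$$
g=\frac{\sigma d}{1+\sigma},\qquad \rho=\sigma\sqrt{d/n}\,\log^2 n .
$$
We use the following consequence of [GPGR19, Theorem 1].

**Fact 1.** *There are constants $c_0,C$ such that if $n\ge C(1+\sigma^2)d\log^2n$, then with probability at least $1-Cn^{-7}$, every trajectory started in $\mathcal B(c_0)$ satisfies $\limsup_t\|\beta^{(t)}-\beta^*\|^2\le C\sigma^2(d/n)\log^2 n$.*

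For large $n$, all such trajectories therefore end up in $\mathcal B(\rho)$, and all fixed points in $\mathcal B(c_0)$ lie in $\mathcal B(\rho)$.

## 3 Main results

### 3.1 Absence of fixed points

**Theorem 1.** *Suppose that $n\ge C(1+\sigma)^2d\log^{14}n$. The following hold with probability at least $1-Ce^{-cg}-Cn^{-7}$.*

*(a) The map $\mathsf A$ has no fixed point in $\mathcal B(c_0)$, and no trajectory started there converges.*

*(b) If also $n\ge Cd\log^4 n/\sigma$, then whenever $\beta$ and $\mathsf A(\beta)$ both lie in $\mathcal B(\rho)$, they assign different labels to more than $cg/\log n$ samples.*

There is no upper bound on $n$ or $\sigma$. At a constant noise level, the theorem applies in the same range of sample sizes, up to logarithmic factors, in which AM is known to be statistically accurate. The iterates remain accurate, but the rule "stop when no label changes" is never triggered.

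**Corollary 1.** *Under the sample size condition of Theorem 1, and with the same probability bound, every local minimizer of $\sum_i(y_i-f_\beta(x_i))^2$ in $\mathcal B(\rho)$ has a sample at which two pieces tie for the maximum. Every global minimizer lies in $\mathcal B(\rho)$ after relabeling its pieces, and so has a tie and is not a fixed point of $\mathsf A$.*

### 3.2 The critical window

**Theorem 2.** *Suppose that $\sigma d\to s\in[0,\infty)$ and $\min\{d,n/d\}/\log^{14}n\to\infty$. Let $\lambda=s\Gamma/\sqrt{2\pi}$. There are disjoint random sets $I_-,I_+\subset[n]$ whose sizes converge in law to independent Poisson variables $N_-,N_+$ of mean $\lambda$, with the following property.*

*With probability tending to one, we can attach two labels to each sample in $I_-\cup I_+$, and one label to every other sample, so that the statements below hold. Call a partition admissible if it uses only attached labels.*

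*(a) Every trajectory started in $\mathcal B(c_0)$ eventually visits only admissible partitions.*

*(b) The least squares fit of each admissible partition lies in $\mathcal B(c_0)$. The partition it induces is obtained by switching the label of every sample in $I_-$, and of no other sample.*

The data, and not the initialization within $\mathcal B(c_0)$, thus decide whether AM stops. If $I_-$ is empty, all these trajectories converge. Otherwise all of them end in cycles of length two. Together with Theorem 1, this gives (2). The number of fixed points in $\mathcal B(c_0)$ converges in law to
$$
2^{N_+}\,\mathbf 1\{N_-=0\}. \tag{3}
$$

### 3.3 Proof ideas and technical challenges

This subsection is informal. Giving sample $i$ to piece $j$ moves that piece at $x_i$ by about $\epsilon_i d/(n\pi_j)$. If $\epsilon_i<0$ and two pieces are nearly tied at $x_i$, then whichever piece receives the sample drops below the other and loses it again. Such samples occupy a band of width of order $\sigma d/n$. There are about $\sigma d$ of them for every $n$, and they form $I_-$. Samples in the same band with $\epsilon_i>0$ keep either label and form $I_+$. To prove Theorem 2, we reveal the data in stages and show that these few samples do not interact.

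That argument breaks down for larger $\sigma$, where relabeling one sample relabels many others. Counting fixed points does not help either, since the variable (3) has mean one for every $\lambda$.

For Theorem 1 we first prove a transfer principle: a solution of $\mathsf A(\beta)=\beta-v$, for fixed $v$, sees nearly the same noise along its boundaries as a deterministic parameter would. We then show that one fixed point produces a large volume of parameters that see atypical noise. Perturb the fixed point and take one AM step. By convexity, the samples near the new boundary that kept their labels have positively biased noise. A second use of the transfer principle shows that this much volume is exponentially unlikely.

The transfer principle rests on a Kac–Rice formula [AW09] and resembles the planting technique for random constraint problems [ACO08]. Using a statistic to detect the rare environments that dominate a mean is an idea from disordered systems [GLT10].

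## 4 Discussion

### 4.1 Related models

In Lloyd's $k$-means algorithm, a sample always attracts its own center. Lederman et al. [LSC+26] show that, in high dimension and at high noise, every roughly balanced partition is a fixed point. In our model the influence of a sample on its own label has the sign of its noise, and the outcome is the opposite.

Nondifferentiable local minima are also known for ReLU networks. For the hinge loss they are forced by multilinearity [LB18], and for the squared loss their existence conditions are studied in [Liu20]. Corollary 1 has a probabilistic cause: the loss is strongly convex on each cell near $\beta^*$, and Theorem 2 shows that minimizers without ties do exist when $\sigma d\to0$.

### 4.2 Future directions

Our proofs use Gaussian covariates and noise, and we have not tracked the dependence on the shape. Theorem 2 shows that the exponent in Theorem 1 has the right order in the critical window. We do not prove a matching bound outside that window. The length of the limit cycles at a constant noise level is also open.

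# Appendix

We assume that $n$ exceeds a large constant. Write $L=\log n$, and let $\widetilde O(x)$ denote a quantity bounded in absolute value by a constant times $L^7x$. Let $X$ denote the covariates and $P$ the law of one covariate. For $u\in\mathbb R^{d+1}$, let $u''$ be the part that multiplies $x''$.

The matrix $\Sigma=\mathbb E\,G_{\beta^*}/n$ is block diagonal. Its $j$-th block is the direct sum of $\pi_jI_{d-k}$ and a positive definite matrix determined by the shape, so $cI\preceq\Sigma\preceq I$. Define slabs and wedges by
$$
T_\beta(s)=\Big\{x:\min_{j\ne j'}|\langle\xi,\beta_j-\beta_{j'}\rangle|\le s\Big\},\qquad W(\beta,\beta')=\{x:j_\beta(x)\ne j_{\beta'}(x)\}.
$$
Appendix D gives bounds for these sets (Lemma 4) and defines an event $\mathcal G$, depending only on $X$, on which the design is well behaved (Lemma 5). Since labels are maximizers,
$$
\langle a_i(\gamma)-a_i(\beta),\gamma-\beta\rangle\ge0, \tag{4}
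$$
$$
0\le f^*(x_i)-\langle a_i(\beta),\beta^*\rangle\le2\max_j|\langle\xi_i,\beta_j-\beta_j^*\rangle|. \tag{5}
$$

## A Proof of Theorem 1

To obtain part (b), we allow a few samples to be frozen. Fix $J\subset[n]$ with $|J|\le d$, and labels $(s_i)_{i\in J}$. In the *frozen model*, for $i\in J$ the vector $a_i(\beta)$ carries $\xi_i$ in block $s_i$ whatever $\beta$ is. All responses are $y_i=\langle a_i(\beta^*),\beta^*\rangle+\epsilon_i$. Frozen samples are regarded as lying in no slab or wedge, and $\Sigma$ and $\mathcal G$ are unchanged.

**Proposition 1.** *Under the sample size condition of Theorem 1, in every frozen model,*
$$
\Pr\{\mathcal G\text{ holds and }\mathsf A\text{ has a fixed point in }\mathcal B(\rho)\}\le Ce^{-cg}.
$$

Part (a) of the theorem follows from the case $J=\emptyset$, Lemma 5 and Fact 1.

For part (b), let $m=\lfloor c_1g/L\rfloor$. Suppose that $\beta,\mathsf A(\beta)\in\mathcal B(\rho)$ label the samples differently only on a set $J$ with $|J|\le m$. Freeze the labels $s_i=j_\beta(x_i)$ on $J$. Then $\mathsf A(\beta)$ is a fixed point of the frozen map applied to the actual responses. On $J$, the means of those responses exceed the frozen means by $\mu_i=f^*(x_i)-\langle\xi_i,\beta^*_{s_i}\rangle$. On $\mathcal G$, inequalities (5) and (G1) give $\sum_J\mu_i^2\le C\rho^2d$.

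Now fix $(J,s)$, and condition on any $X$ satisfying this last bound. The likelihood ratio of the actual responses to the frozen ones has second moment $\exp(\sum_J\mu_i^2/\sigma^2)\le\exp(CL^4d^2/n)$. By Cauchy–Schwarz, Proposition 1 and a union bound over $(J,s)$, part (b) fails on $\mathcal G$ with probability at most
$$
C(nk+1)^m\exp\big(-cg/2+CL^4d^2/n\big).
$$
This is at most $Ce^{-cg/4}$ for small $c_1$, under the stated conditions on $n$. ∎

### A.1 Proof of Proposition 1

Let $K$ be a large constant, and define
$$
\nu=(1+\sigma)\sqrt{d/n},\quad \tau=\frac{\sigma(1+\sigma)d}{n},\quad r=K^3\tau,\quad R=K^4\tau,\quad \alpha=\frac{r^2}{p},\quad s_0=\sigma\sqrt{dR/n}.
$$
In this appendix section, $c$ and $C$ do not depend on $K$, while the constants in $\widetilde O$ may. After choosing $K$, we may assume that $\widetilde O(\nu)$, $\rho$ and $R/\rho$ are as small as we wish. We may also assume that $g$, and hence $d$, is as large as we wish. We repeatedly use
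$$
\frac{\sigma^2d^2}{n\tau}=g,\qquad g\le\min\{d,n\tau\},\qquad g(d+nR)\le2d\,nR. \tag{6}
$$

Let $w\sim\mathcal N(0,R^2I/p)$, with density $\varphi$, and $z\sim\mathcal N(0,\alpha\Sigma^{-1})$ be independent of each other and of the data. No three pieces agree on a hyperplane, so we can number them such that $\ell_1=\ell_2$ exceeds all other pieces at some point. The set
$$
\mathcal W=\{w:\|w\|\le2R,\ \|w_1''-w_2''\|\ge R/\sqrt k\}
$$
has probability at least $0.9$. Our test statistic is
$$
D(\gamma,\beta')=\sum_i\epsilon_i\chi_i,\qquad \chi_i=\mathbf 1\big\{x_i\in T_\gamma(r)\cap T_{\beta'}(\rho),\ j_\gamma(x_i)=j_{\beta'}(x_i)\big\}.
$$

The first lemma is the transfer principle.

**Lemma 1.** *Fix $v,w$ of norm at most $\rho$, and let $Z_\beta=W(\beta^*,\beta)\cup W(\beta,\beta+w)\cup T_{\beta+w}(\rho)$. Let $(\mathcal E_\beta)$ be a jointly measurable family of events, with $\mathcal E_\beta$ determined by $\{(i,x_i,\epsilon_i):x_i\in Z_\beta\}$. Then*
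$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\,\#\{\beta\in\mathcal B(2\rho):\mathsf A(\beta)=\beta-v,\ \mathcal E_\beta\text{ holds}\}\Big]\le e^{\widetilde O(\nu)g}\sup_{\beta\in\mathcal B(2\rho)}\Pr(\mathcal E_\beta)^{1/4}.
$$

The second lemma describes typical data near a deterministic parameter. Given $\beta$ and $w$, write
$$
\beta'=\beta+w,\qquad b_i=a_i(\beta')-a_i(\beta),\qquad I=\{i:b_i\ne0\},\qquad \bar\zeta=(n\Sigma)^{-1}\sum_i\epsilon_ib_i .
$$
Let $\mathcal R(\beta,w)$ be the event that the following three conditions hold.

- **(R1)** $\|\sum_{I}\xi_i\xi_i^\top\|\le C(d+nR)$, and
$$
\sum_{i\in I}\Big[1+\frac{\|\xi_i\|^2}{d}+\sum_j\Big(\frac{\langle\xi_i,\beta_j-\beta_j^*\rangle^2}{\rho^2}+\frac{\langle\xi_i,w_j\rangle^2+\langle\xi_i,(\Sigma^{-1}w)_j\rangle^2}{R^2}\Big)\Big]\le CnR .
$$
- **(R2)** $\sum_I\epsilon_i^2\le C\sigma^2nR$, $\ \|\bar\zeta\|\le Cs_0$, and $\frac{p}{R^2}\langle w,\bar\zeta\rangle\ge-g/K^4$.
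- **(R3)** $\Pr_z\{\|z\|\le\rho/2,\ D(\beta+\bar\zeta+z,\beta')\ge c_2\sigma^2d\}\ge1/2$.

This event is determined by the samples in $Z_\beta$.

**Lemma 2.** *The constants $C$ and $c_2>0$ can be chosen, independently of $K$, so that $\Pr(\mathcal R(\beta,w)^c)\le Ce^{-cg/K^4}$ for all deterministic $\beta\in\mathcal B(\rho)$ and $w\in\mathcal W$.*

The third lemma describes one AM step from a perturbed fixed point. Define
$$
\Psi(\beta')=\mathbf 1\{\|\beta'-\mathsf A(\beta')\|\le\rho\}\;\varphi\big(\beta'-\mathsf A(\beta')\big)\;\Pr\nolimits_z\{\|z\|\le\rho,\ D(\mathsf A(\beta')+z,\beta')\ge c_2\sigma^2d\}.
$$

**Lemma 3.** *Suppose that $\mathcal G$ holds and $\beta\in\mathcal B(\rho)$ is a fixed point. Outside a set of $w$ of probability at most $0.1$, every $w\in\mathcal W$ for which $\mathcal R(\beta,w)$ holds satisfies $\Psi(\beta+w)\ge\frac14e^{-Cg/K^4}\varphi(w)$.*

We prove the proposition from these lemmas by bounding $\Theta=\int_{\mathcal B(2\rho)}\Psi$ in two ways.

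**Lower bound.** For each $w\in\mathcal W$, apply Lemma 1 with $v=0$. Take $\mathcal E_\beta=\mathcal R(\beta,w)^c$ for $\beta\in\mathcal B(\rho)$, and $\mathcal E_\beta=\emptyset$ otherwise. Now use Lemma 2, integrate over $w$ and apply Markov's inequality. On $\mathcal G$, outside an event of probability $Ce^{-cg/K^4}$, every fixed point $\beta\in\mathcal B(\rho)$ then satisfies
$$
\Pr\nolimits_w\{w\in\mathcal W,\ \mathcal R(\beta,w)\text{ fails}\}\le0.1 .
$$
If such a fixed point exists, the conclusion of Lemma 3 holds on a set of $w$ of probability at least $0.7$. Hence
$$
\Theta\ge\tfrac18e^{-Cg/K^4}. \tag{7}
$$

**Upper bound.** The map $\beta'\mapsto\beta'-\mathsf A(\beta')$ is a translation on each of finitely many sets. Changing variables on each set gives, with $v\sim\varphi$,
$$
\Theta=\mathbb E_{v,z}\Big[\mathbf 1\{\|v\|,\|z\|\le\rho\}\,\#\{\beta'\in\mathcal B(2\rho):\mathsf A(\beta')=\beta'-v,\ D(\beta'-v+z,\beta')\ge c_2\sigma^2d\}\Big].
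$$
For deterministic $\gamma,\beta'\in\mathcal B(4\rho)$, Lemma 4 gives $\Pr\{\chi_i=1\}\le Cr$. Therefore $\mathbb Ee^{tD}\le\exp(Cnr\sigma^2t^2)$ for $0\le t\le1/\sigma$. Taking $t=cd/(nr)$ and using (6),
$$
\Pr\{D(\gamma,\beta')\ge c_2\sigma^2d\}\le e^{-c\sigma^2d^2/(nr)}=e^{-cg/K^3}.
$$
This event is determined by the samples in $T_{\beta'}(\rho)$. Lemma 1 with $w=0$, applied for each $(v,z)$, yields
$$
\mathbb E[\mathbf 1_{\mathcal G}\Theta]\le e^{-cg/K^3}. \tag{8}
$$

By (8) and Markov's inequality, (7) holds on $\mathcal G$ with probability at most $8\exp(Cg/K^4-cg/K^3)$. Choosing $K$ large proves the proposition. ∎

#### A.1.1 Proof of Lemma 1

**Counting formula.** Fix $X\in\mathcal G$. Split $\mathcal B(2\rho)$ into finitely many Borel sets on which both the labels and $I_0=\{i:x_i\in Z_\beta\}$ are constant. On each set $\mathsf A$ is constant, so there is one candidate solution.

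Write $a_i=a_i(\beta)$, $a_i^*=a_i(\beta^*)$ and $G_0=\sum_{i\notin I_0}a_ia_i^\top$. Lemmas 4 and 5 give $G_0\succeq cnI$. Given $X$ and $(\epsilon_i)_{i\in I_0}$, the vector $\mathsf A(\beta)$ therefore has a Gaussian density $p_\beta$, while $\mathcal E_\beta$ is determined. Summing over the sets shows that the expectation in the lemma equals
$$
\int_{\mathcal B(2\rho)}\mathbb E\big[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal E_\beta}\,p_\beta(\beta-v)\big]\,d\beta. \tag{9}
$$

**Bound on the density.** Fix $\beta$. Put $h=\beta-v-\beta^*$ and $t=\sum_{I_0}(y_i-\langle a_i,\beta^*+h\rangle)a_i$. Since $a_i=a_i^*$ outside $I_0$, the equation $\mathsf A(\beta)=\beta^*+h$ reads $\sum_{i\notin I_0}\epsilon_ia_i=G_0h-t$. Thus
$$
p_\beta(\beta-v)=\frac{\det G_\beta}{(2\pi\sigma^2)^{p/2}(\det G_0)^{1/2}}\exp\Big(-\frac{(G_0h-t)^\top G_0^{-1}(G_0h-t)}{2\sigma^2}\Big).
$$
The quadratic form is at least $h^\top G_{\beta^*}h-\sum_{I_0}\langle a_i^*,h\rangle^2-2\langle h,t\rangle$. Also $\det G_0\le\det G_{\beta^*}$, and by (G1),
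$$
\det G_\beta\le\det G_0\cdot\exp\Big(\sum_{I_0}a_i^\top G_0^{-1}a_i\Big)\le\det G_0\cdot e^{C|I_0|dL/n}.
$$
For every $X$, let $q_X$ be the probability density on $\{\|h\|\le3\rho\}$ proportional to $\exp(-h^\top G_{\beta^*}h/2\sigma^2)$. On this ball it dominates the untruncated Gaussian density. Hence, on $\mathcal G$,
$$
p_\beta(\beta-v)\le q_X(h)\prod_{i\in I_0}\psi_i,\qquad
\log\psi_i=\frac{CdL}{n}+\frac{\langle a_i^*,h\rangle^2}{2\sigma^2}+\frac{(y_i-\langle a_i,\beta^*+h\rangle)\langle a_i,h\rangle}{\sigma^2}. \tag{10}
$$

Let $\eta=\rho^2/\sigma^2=L^4d/n$. Lemma 4 and the inequality $e^{\theta y}-1\le\theta e^y$ for $\theta\in[0,1]$ give
$$
\mathbb E\big[\mathbf 1_{Z_\beta}(e^{\xi^\top Q\xi}-1)\big]\le C\eta\rho\qquad\text{whenever }Q\succeq0\text{ and }\operatorname{tr}Q\le C\eta. \tag{11}
$$
By (5) and the Gaussian moment generating function, $\mathbb E[\psi_i^4\mid x_i]\le e^{\xi_i^\top Q\xi_i}$ for a deterministic $Q$ of this kind. Additive constants are absorbed through the last coordinate of $\xi_i$. By independence,
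$$
\mathbb E\prod_{i\in I_0}\psi_i^4\le e^{Cn\eta\rho}. \tag{12}
$$

**Removing the weight $q_X(h)$.** Tilt the law of $X$ by $q_X(h)/\mathbb Eq_X(h)$. Under the tilt, the conditional density $\theta(x_i)$ of a free covariate given all the others, relative to $P$, is proportional to
$$
e^{-\langle a_i^*,h\rangle^2/2\sigma^2}\Big/\int e^{-\langle a_i^*,h'\rangle^2/2\sigma^2}\,q_{X_{-i}}(h')\,dh'.
$$
By Jensen's inequality, the logarithm of this ratio is at most $\xi_i^\top Q\xi_i$ in absolute value. Here $Q\succeq0$ depends only on the other covariates, and $\operatorname{tr}Q\le9\eta$. The normalizing constant is then $e^{O(\eta)}$. So $(\theta-1)^2\le e^{\xi^\top Q'\xi}-1$ for some $Q'$ as in (11).

Let $\tilde x_i$ equal $x_i$ if $x_i\in Z_\beta$, and a dummy symbol otherwise. Since $P(Z_\beta)\le1/2$, the $\chi^2$ divergence of its tilted conditional law from its untilted law is at most $2\mathbb E[\mathbf 1_{Z_\beta}(\theta-1)^2]\le C\eta\rho$. By convexity, the same bound holds when we condition only on $\tilde x_1,\dots,\tilde x_{i-1}$. The likelihood ratio $\mathcal L$ of the sequence $(\tilde x_i)$ is the product of these conditional ratios, so
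$$
\mathbb E\mathcal L^2\le(1+C\eta\rho)^n .
$$

Both $\mathcal E_\beta$ and $\prod\psi_i$ are functions of $(\tilde x_i)$ and the noise. Hölder's inequality and (12) give
$$
\mathbb E\Big[q_X(h)\mathbf 1_{\mathcal E_\beta}\prod\psi_i\Big]=\mathbb Eq_X(h)\cdot\mathbb E\Big[\mathcal L\,\mathbf 1_{\mathcal E_\beta}\prod\psi_i\Big]\le\mathbb Eq_X(h)\cdot e^{Cn\eta\rho}\Pr(\mathcal E_\beta)^{1/4}.
$$
Substitute this and (10) into (9). The lemma follows because $\int\mathbb Eq_X(h)\,dh\le1$ and $n\eta\rho=L^6\nu g$. ∎

#### A.1.2 Proof of Lemma 2

Condition (R1) fails with probability at most $Ce^{-nR}$ by Lemma 4. Below we condition on an $X$ that satisfies it. We use the fact that a centered Gaussian vector with covariance $V$ has norm at most $\sqrt{\operatorname{tr}V}+\sqrt{2g\|V\|}$ with probability at least $1-e^{-g}$.

**Condition (R2).** The first bound is a $\chi^2$ tail bound. By (R1) and (6), the covariance of $\bar\zeta$ has trace at most $Cs_0^2$ and norm at most $C\sigma^2(d+nR)/n^2\le Cs_0^2/g$. This gives the second bound. Finally, $\frac p{R^2}\langle w,\bar\zeta\rangle$ is a centered Gaussian with variance at most $C\sigma^2d^2/(nR)=Cg/K^4$, which gives the third.

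**Condition (R3).** Put $\delta=\bar\zeta+z$ and $\gamma=\beta+\delta$. Given $X$, the vector $\delta$ is centered Gaussian with covariance $\alpha\Sigma^{-1/2}(I+M)\Sigma^{-1/2}$, where
$$
M=\frac{\sigma^2}{n^2\alpha}\,\Sigma^{-1/2}\Big(\sum_ib_ib_i^\top\Big)\Sigma^{-1/2}.
$$
Since $s_0^2/\alpha\le Cg/K^2$, the covariance bounds above show that
$$
\|M\|\le C/K^2,\qquad \operatorname{tr}M^2\le Cg/K^4. \tag{13}
$$
We claim that, jointly over the data and $z$, the probability that (R1) holds and the following bounds fail is at most $Ce^{-cg}$:
$$
\sum_i\chi_i\le Cnr,\qquad \sum_i\chi_i\langle b_i,\delta\rangle\ge c\,nr^2. \tag{14}
$$

Assume this for the moment. Given $(X,\delta)$, the indicators $\chi_i$ are fixed. The noise vector is Gaussian with covariance at most $\sigma^2I$ and mean
$$
\mathbb E[\epsilon_i\mid X,\delta]=\frac{\sigma^2}{n\alpha}\langle b_i,\delta-\hat\delta\rangle,\qquad \hat\delta=\Sigma^{-1/2}M(I+M)^{-1}\Sigma^{1/2}\delta .
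$$
Given $X$, the covariance of $\hat\delta$ is at most $\alpha\Sigma^{-1/2}M^2\Sigma^{-1/2}$. By (13), $\|\hat\delta\|\le C\sqrt{\alpha g}/K^2$ with probability at least $1-e^{-g}$. In that case, Cauchy–Schwarz, (R1), (14) and (6) give
$$
\Big|\sum_i\chi_i\langle b_i,\hat\delta\rangle\Big|\le C\sqrt{nr}\,\sqrt{d+nR}\;\frac{r\sqrt{g/d}}{K^2}\le\frac{Cnr^2}{K^{3/2}} .
$$
For large $K$, the conditional mean of $D(\gamma,\beta')$ is thus at least $2c_2\sigma^2d$, with $c_2$ independent of $K$. Its conditional variance is at most $C\sigma^2nr$. It therefore falls below $c_2\sigma^2d$ with probability at most $e^{-cg/K^3}$. Also $\Pr\{\|z\|>\rho/2\}\le e^{-d}$. Markov's inequality over the data now gives (R3), with the required probability.

**Proof of claim (14).** Consider the law under which $\delta\sim\mathcal N(0,\alpha\Sigma^{-1})$ is independent of $X$. Given $X$ satisfying (R1), the density of the actual law relative to this one has second moment $\det(I-M^2)^{-1/2}\le e^{Cg/K^4}$. By Cauchy–Schwarz, for large $K$ it suffices to prove the claim under the independent law.

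Set $u=\delta_1-\delta_2$ and $\bar u=w_1-w_2-u$. The vector $u''$ is an isotropic Gaussian. So with probability at least $1-Ce^{-cd}$, we have $\|\delta\|\le Cr$ and $\|u''\|\ge cr$, and the cosine between $u''$ and $w_1''-w_2''$ is at most $1/4$ in absolute value. Fix such a $\delta$. Since $R=Kr$ and $w\in\mathcal W$, we have $cR\le\|\bar u''\|\le\|\bar u\|\le CR$, and the cosine between $u''$ and $\bar u''$ is at least $-1/2$.

The first bound in (14) follows from Lemma 4. For the second, $\chi_i=1$ implies $b_i=a_i(\gamma)-a_i(\beta)$, so every term of the sum is nonnegative by (4). We show that each free sample contributes at least $r$ with probability at least $cr$.

Choose a ball $U\subset\mathbb R^k$, centered on $\{\ell_1=\ell_2\}$, on which $\ell_1$ and $\ell_2$ exceed the other pieces by a constant. For a large constant $C_1$, require of $x''$ that
$$
\langle x'',u''\rangle\ge C_1r,\qquad C_1R\le\langle x'',\bar u''\rangle\le\rho/2,
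$$
and that $x''$ contribute at most $\sqrt\rho$ in absolute value to each piece of $\beta$, $\beta'$ and $\gamma$. By the cosine bound, the two lower bounds hold together with probability at least $c$. The other requirements fail with arbitrarily small probability, since $R/\rho$ and $\rho$ are small.

For such an $x''$, the set of $x'\in U$ with $0<\langle\xi,\gamma_1-\gamma_2\rangle\le r$ has probability at least $cr$. On this set, $\langle\xi,u\rangle\ge2r$ and $0<\langle\xi,\beta_1'-\beta_2'\rangle\le\rho$. Hence $j_\gamma=j_{\beta'}=1$ and $j_\beta=2$. A sample in this set has $\chi_i=1$ and $\langle b_i,\delta\rangle=\langle\xi_i,u\rangle\ge2r$. The Chernoff bound and $nr\ge g$ complete the proof. ∎

#### A.1.3 Proof of Lemma 3

By Lemma 5, $G_\beta/n$ and $G_{\beta'}/n$ are within $CL^3\nu$ of $\Sigma$. Let $H$ be either $G_\beta^{-1}$ or $G_\beta^{-1}-(n\Sigma)^{-1}$. Neither matrix depends on $w$. By (G1) and Gaussian tails, outside a set of $w$ of probability $0.1$,
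$$
\max_{i,j}|\langle\xi_i,(Hw)_j\rangle|\le CLR\,\|H\|\qquad\text{for both choices of }H. \tag{15}
$$

Let $\zeta=\mathsf A(\beta')-\beta$ and $e=\zeta-\bar\zeta$. Subtracting the normal equations at the fixed point gives
$$
G_{\beta'}\zeta=\sum_I\epsilon_ib_i+B,\qquad B=\sum_I\big(\mu_i'a_i(\beta')-\mu_ia_i(\beta)\big),
$$
where $\mu_i=f^*(x_i)-f_\beta(x_i)$ and $\mu_i'=f^*(x_i)-f_{\beta'}(x_i)+\langle a_i(\beta'),w\rangle$. By (R1), $\sum_I(\mu_i^2+\mu_i'^2)\le CnR\rho^2$. Since $d+nR\le K^4(1+\sigma)^2d$,
$$
\|B\|\le C\sqrt{d+nR}\,\sqrt{nR}\,\rho=\widetilde O(\nu)\,ns_0 .
$$
With (R2), this gives
$$
\|e\|=\widetilde O(\nu)s_0,\qquad\|\zeta\|\le Cs_0\le CR. \tag{16}
$$

We next show that
$$
\frac p{R^2}|\langle w,e\rangle|=\widetilde O(\nu)g. \tag{17}
$$
If $\sigma\ge1$, then $g\ge d/2$, and (17) follows from (16). If $\sigma<1$, write
$$
e=\big(G_\beta^{-1}-(n\Sigma)^{-1}\big)\sum_I\epsilon_ib_i+G_\beta^{-1}\big(B-(G_{\beta'}-G_\beta)\zeta\big).
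$$
By (15), Cauchy–Schwarz, (R1) and (R2),
$$
|\langle w,e\rangle|\le\frac{CLR}{n}\sum_I\Big(L^3\nu|\epsilon_i|+|\mu_i|+|\mu_i'|+\max_j|\langle\xi_i,\zeta_j\rangle|\Big)\le CLR^2\Big(L^3\nu\sigma+\rho+\frac{K^2\sigma d}{n}\Big).
$$
The right side is $\widetilde O(\nu)\sigma R^2$. Since $\sigma d\le2g$ in this case, (17) follows.

Now $\beta'-\mathsf A(\beta')=w-\zeta$ has norm at most $CR\le\rho$. By (R2), (16), (17) and $ps_0^2/R^2\le Cg/K^4$,
$$
\frac{\varphi(w-\zeta)}{\varphi(w)}=\exp\Big(\frac p{R^2}\big(\langle w,\zeta\rangle-\tfrac12\|\zeta\|^2\big)\Big)\ge e^{-Cg/K^4}.
$$
Finally, let $\mathcal Z$ be the set of $z$ in (R3). Since $\|e\|\le\rho/2$, the last factor of $\Psi(\beta')$ is at least $\Pr_z\{z+e\in\mathcal Z\}$. By Cauchy–Schwarz,
$$
\Pr\nolimits_z\{z+e\in\mathcal Z\}\ge\Pr\nolimits_z\{z\in\mathcal Z\}^2\exp(-e^\top\Sigma e/\alpha)\ge\tfrac14\exp(-g/K^4).
$$
Multiplying the two bounds proves the lemma. ∎

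## B Proof of Theorem 2

Put $\nu'=\sqrt{d/n}+d^{-1/2}$, so that $\widetilde O(\nu')\to0$. With probability tending to one, $\mathcal G$ holds and all samples satisfy
$$
|\epsilon_i|\le\sigma L,\qquad\|x_i'\|\le L,\qquad\big|\|x_i''\|^2-d\big|\le L\sqrt d .
$$
In particular, all covariates lie in $E=\{x:\|\xi\|\le2\sqrt d\}$. We discard the complementary event when adding up failure probabilities, without conditioning on it.

### B.1 Localizing the iterates

Let $m_t=2^{-t}L^5\sqrt n$, $R_t=m_t/n$ and $\rho_t=R_t/(8\sqrt d)$. Choose $t_*\le CL$ with $m_{t_*}\in[L^5,2L^5)$. Note that $\rho\le\rho_0$. For $x\in E$,
$$
\text{moving }\beta\text{ by at most }\rho_t\text{ changes each }\langle\xi,\beta_j-\beta_{j'}\rangle\text{ by less than }R_t/2. \tag{18}
$$

Start with $\gamma^0=\beta^*$ and $H_0=T_{\gamma^0}(R_0)\cap E$. Let $\gamma^{t+1}$ be the least squares fit to the samples outside $H_t$, labeled by $\gamma^t$. Then set $H_{t+1}=H_t\cap T_{\gamma^{t+1}}(R_{t+1})$.

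At stage $t$ we reveal the samples outside $H_t$. Given everything revealed, the remaining $N_t$ covariates are independent with law $P(\cdot\mid H_t)$, and their noise is still independent $\mathcal N(0,\sigma^2)$.

Let $B_t$ be the ball of radius $\rho_t$ around $\gamma^t$. We prove the following by induction for $t\le t_*$, with failure probability $O(n^{-2})$ at each stage.

1. We have $\|\gamma^t-\beta^*\|\le2\rho_0$ and $\|\mathsf A(\gamma^t)-\gamma^t\|\le\rho_t/2$. Also $H_t=T_{\gamma^t}(R_t)\cap E$ and $N_t=nP(H_t)\big(1+O((t+1)L^{-2})\big)$.
2. We have $\|\gamma^{t+1}-\gamma^t\|\le3\rho_t/4$, and $\|\mathsf A(\beta)-\gamma^{t+1}\|\le\rho_t/4$ for all $\beta\in B_t$.

Statement 1 holds at $t=0$ by the Chernoff bound, and because $\mathsf A(\beta^*)-\beta^*\sim\mathcal N(0,\sigma^2G_{\beta^*}^{-1})$ given $X$.

Suppose that statement 1 holds at stage $t$, so that $cR_t\le P(H_t)\le CR_t$. By (18), every $\beta\in B_t$ labels the samples outside $H_t$ as $\gamma^t$ does. Therefore
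$$
G_\beta\big(\mathsf A(\beta)-\gamma^{t+1}\big)=\sum_{x_i\in H_t}\Big[\epsilon_i+(f^*-f_{\gamma^t})(x_i)+(f_{\gamma^t}-f_\beta)(x_i)+\langle a_i(\beta),\beta-\gamma^{t+1}\rangle\Big]a_i(\beta).
$$
We bound the contributions on the right uniformly over $B_t$.

- The noise contributes at most $C\sigma L^2\sqrt{dm_t}=o(n\rho_t)$. For $m_t\le d$, this follows from (G1) and $|\epsilon_i|\le\sigma L$. For $m_t>d$, take a union bound over the at most $n^{Cd}$ labelings. Each gives a Gaussian vector in $\mathbb R^p$ with covariance at most $C\sigma^2m_tL\,I$.
- Each unrevealed sample satisfies $|(f^*-f_{\gamma^t})(x_i)|\le L\rho_0$, except with probability $Ce^{-cL^2}/P(H_t)$. By (G1), the second term contributes at most $C\sqrt{(d+m_tL)m_t}\,L\rho_0=\widetilde O(\nu')\,n\rho_t$.
- By (G1), the last two terms contribute at most $C(d+m_tL)(\rho_t+\|\gamma^{t+1}-\gamma^t\|)$.

Since $G_\beta\succeq cnI$, we obtain
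$$
\|\mathsf A(\beta)-\gamma^{t+1}\|\le o(1)\big(\rho_t+\|\gamma^{t+1}-\gamma^t\|\big).
$$
Taking $\beta=\gamma^t$ proves the first half of statement 2, and the second half follows. Statement 1 at stage $t+1$ then follows from statement 2, from (18), and from the Chernoff bound for $N_{t+1}$ given stage $t$.

We have shown that $\mathsf A(B_t)\subset B_t\cap B_{t+1}$. By Fact 1, every trajectory started in $\mathcal B(c_0)$ enters $B_0$. It then enters $B_{t_*}$ and stays there.

### B.2 The dynamics of the remaining samples

Write $H=H_{t_*}$, $R_*=R_{t_*}$ and $\gamma=\gamma^{t_*+1}$. Let $G$, with blocks $G_j$, be the Gram matrix used to fit $\gamma$. All of these have been revealed, and $H$ contains $O(L^5)$ samples.

For $x_i\in H$, call label $j$ *available* if $\langle\xi_i,\gamma_j\rangle\ge f_\gamma(x_i)-R_*$. For every other sample, only its label under $\gamma^{t_*}$ is available. By (18), parameters in $B_{t_*}$ use only available labels.

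Take any partition with available labels, with feature vectors $a_i$ and least squares fit $\hat\beta$. As above, $|(f^*-f_\gamma)(x_i)|\le L\rho_0$ for all samples in $H$, with probability tending to one. Hence $y_i-\langle a_i,\gamma\rangle=\epsilon_i+\widetilde O(\nu'/d)$ for these samples. The normal equations and (G1) give
$$
\|\hat\beta-\gamma\|\le\frac{CL^{7/2}}{n\sqrt d}\le\frac{\rho_{t_*}}4 ,
$$
so $\hat\beta\in B_{t_*}$. The same equations can be written as
$$
G(\hat\beta-\gamma)=\sum_{x_i\in H}(y_i-\langle a_i,\hat\beta\rangle)\,a_i=\sum_{x_i\in H}\big(\epsilon_i+\widetilde O(\nu'/d)\big)a_i .
$$

For distinct samples in $H$, Gaussian tails give $|\xi_i^\top G_j^{-1}\xi_{i'}|\le CL\sqrt d/n$, except with probability $Ce^{-cL^2}/P(H)$. Lemma 5 and the form of $\Sigma$ give $\xi_i^\top G_j^{-1}\xi_i=\frac{d}{n\pi_j}(1+O(L^6\nu'))$. Consequently, simultaneously for all these partitions, all $x_i\in H$ and all $j$,
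$$
n\langle\xi_i,\hat\beta_j-\gamma_j\rangle=\frac{d\epsilon_i}{\pi_j}\,\mathbf 1\{i\text{ has label }j\}+\widetilde O(\nu'). \tag{19}
$$

With probability tending to one, no sample has three available labels. Indeed, if three true slopes are not collinear, the three pieces of $\gamma$ lie within $R_*$ of each other with probability $O(R_*^2)$. If they are collinear, the hyperplanes on which pairs of the true pieces agree are parallel and distinct, and the probability is $O(e^{-c/\rho_0^2})$. Both bounds are $o(1/n)$, and $N_{t_*}/P(H)=(1+o(1))n$.

Consider a sample with two available labels $j<j'$, and let $u_i=n\langle\xi_i,\gamma_j-\gamma_{j'}\rangle$. By (19), unless $u_i$ is within $\widetilde O(\nu')$ of a threshold below,
$$
\text{label }j\text{ is kept iff }u_i>-d\epsilon_i/\pi_j,\qquad\text{label }j'\text{ is kept iff }u_i<d\epsilon_i/\pi_{j'}. \tag{20}
$$
Let $I_+$ consist of the samples satisfying both inequalities, and $I_-$ of those satisfying neither. Attach both available labels to these samples. Every other sample keeps exactly one available label, and acquires it after one step. Attach that label to it. This proves (a) and (b), provided no sample is near a threshold.

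### B.3 The Poisson limit

Uniformly over intervals $V\subset[-L^2,L^2]$,
$$
nP\big\{x\in H:\ j,j'\text{ are the two largest pieces of }\gamma,\ n\langle\xi,\gamma_j-\gamma_{j'}\rangle\in V\big\}=(\omega_{jj'}+o(1))|V|+o(1). \tag{21}
$$
To see this, note that by (18) the requirement $x\in H$ removes only points outside $E$, a set of probability at most $e^{-cd}$. Now condition on $x''$. The pieces of $\gamma$ become affine functions of $x'$ whose coefficients converge in probability to those of the shape. The density of $\langle\xi,\gamma_j-\gamma_{j'}\rangle$, restricted to the event that these two pieces are largest, is uniformly bounded. At arguments tending to zero it converges to $\omega_{jj'}$, by dominated convergence on the hyperplane $\{\ell_j=\ell_{j'}\}$, where triple ties have measure zero. Averaging over $x''$ proves (21).

By (21), the conditional expected number of samples near a threshold in (20) tends to zero. Membership in $I_+$ requires $\epsilon_i>0$, and membership in $I_-$ requires $\epsilon_i\le0$. In each case $u_i$ must lie in an interval of length $d|\epsilon_i|(1/\pi_j+1/\pi_{j'})$. Since $\mathbb E\max\{\pm\epsilon_i,0\}=\sigma/\sqrt{2\pi}$, both conditional expected sizes tend to $s\Gamma/\sqrt{2\pi}=\lambda$.

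Given the revealed data, $|I_-|$ and $|I_+|$ are two counts of a multinomial distribution with $N_{t_*}\to\infty$ trials. They therefore converge to independent Poisson variables of mean $\lambda$. ∎

## C Proof of Corollary 1

Suppose that a local minimizer in $\mathcal B(\rho)$ has no ties. Its partition is then locally constant, so it solves the normal equations of that partition. On $\mathcal G$ their solution is unique, so the minimizer is a fixed point. This is excluded by Theorem 1.

We locate a global minimizer $\hat\beta$ by comparing prediction and estimation error, as in [GPGR19]. The vectors $(f_\beta(x_i)-f^*(x_i))_{i\le n}$ lie in at most $n^{Cd}$ subspaces of dimension at most $p+1$. Optimality of $\hat\beta$ and a union bound on the projections of the noise onto these subspaces give, with probability at least $1-n^{-7}$,
$$
\sum_i\big(f_{\hat\beta}(x_i)-f^*(x_i)\big)^2\le C\sigma^2dL .
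$$
By (G2), for each $j$ there is a $j'$ such that at least $cn$ samples have true label $j$ and fitted label $j'$. Let $u=\hat\beta_{j'}-\beta_j^*$. Since $P\{|\langle\xi,u\rangle|<t\|u\|\}\le Ct$, another use of (G2) shows that at least half of these samples satisfy $|\langle\xi_i,u\rangle|\ge c\|u\|$. Hence $\|u\|^2\le C\sigma^2dL/n$. The true pieces are distinct, so $j\mapsto j'$ is a permutation. After this relabeling, $\hat\beta\in\mathcal B(\rho)$. ∎

## D Technical lemmas

**Lemma 4.** *Let $\beta\in\mathcal B(c)$. Let $U=T_\beta(s)$, or $U=W(\beta,\beta+w)$ with $\|w\|\le s$. If $Q\succeq0$ and $\operatorname{tr}Q\le1$, then*
$$
\mathbb E\big[\mathbf 1_U\,e^{\xi^\top Q\xi/4}\big]\le Cs .
$$
*Moreover, with probability at least $1-2e^{-ns}$, we have $\sum_{x_i\in U}\xi_i^\top Q\xi_i\le Cns$ and $\|\sum_{x_i\in U}\xi_i\xi_i^\top\|\le C(d+ns)$.*

*Proof.* By convexity we may take $Q=uu^\top$ with $\|u\|\le1$. With $w=0$ in the slab case, $U$ is covered by the sets
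$$
\{x:|\langle\xi,\beta_j-\beta_{j'}\rangle|\le s+|\langle\xi,w_j-w_{j'}\rangle|\},\qquad j\ne j' .
$$
For each pair, the three affine forms involved depend only on a projection $\tilde x$ of $x$ of dimension at most three. The slopes of $\beta$ are separated by a constant. So on the shell $m-1\le\|\tilde x\|<m$, the set lies in a slab of width $Csm$ and has Lebesgue measure at most $Csm^3$. The integrand times the Gaussian density is at most $Ce^{m^2/4-(m-1)^2/2}$ there. Summing over $m$ proves the first claim.

It follows that $\mathbb E\exp(\frac14\sum_{x_i\in U}\xi_i^\top Q\xi_i)\le e^{Cns}$. Markov's inequality gives the bound on the sum. A union bound over a $1/4$-net of the unit sphere gives the bound on the operator norm. ∎

**Lemma 5.** *Let $n\ge CdL$. With probability at least $1-Cn^{-7}$, the following event $\mathcal G$ holds.*

- **(G1)** *For every $I\subset[n]$, $\ \|\sum_{I}\xi_i\xi_i^\top\|\le C(d+|I|L)$.*
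- **(G2)** *For every Boolean combination $U$ of at most $10k^2$ halfspaces, $\ \frac12nP(U)-CdL\le\#\{i:x_i\in U\}\le2nP(U)+CdL$.*
- **(G3)** *$\|G_{\beta^*}/n-\Sigma\|\le C\sqrt{dL/n}$.*

*On $\mathcal G$, any Gram matrix $G$ obtained from $G_{\beta^*}$ by deleting or relabeling at most $C(ns+dL)$ samples satisfies*
$$
\|G/n-\Sigma\|\le C\big(\sqrt{dL/n}+dL^2/n+sL\big).
$$
*In particular, this holds for $G_\beta$ whenever $\beta\in\mathcal B(s)$.*

*Proof.* An $m\times d$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt d+t$ with probability at least $1-2e^{-t^2/2}$ [Ver10, Corollary 5.35]. A union bound over subsets gives (G1).

Let $P_n$ be the empirical measure of the covariates. For a class of sets with growth function $S$, the relative Vapnik–Chervonenkis inequalities [BBL05, Theorem 5.1] state that, with probability at least $1-2\delta$, every set $U$ in the class satisfies
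$$
|P_n(U)-P(U)|\le2\sqrt{\max\{P_n(U),P(U)\}\,\log(4S(2n)/\delta)/n}.
$$
Here $S(2n)\le n^{Cd}$, which gives (G2).

The vectors $a_i(\beta^*)$ are independent with bounded sub-Gaussian norm, so (G3) is the standard bound on their empirical second moment matrix [Ver10, Remark 5.40]. The bound on $G$ follows from (G1) and (G3). The final statement follows by applying (G2) and Lemma 4 to $W(\beta^*,\beta)$. ∎
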